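# Quadratic Relaxation of the Dimension Ladder for Mean-Field Models With Continuous Finite-Body Interactions

Claude

*Autonomous unpublished manuscript*

To rescue stochastic approximation Monte Carlo (SAMC) on the witch's hat distribution, Liang, Liu, and Carroll proposed letting the dimension vary and flattening the histogram over dimensions. We ask for which targets this device works. We prove that it works for every fixed exchangeable mean-field model with a continuous finite-body interaction on a compact space. If the weights are within a bounded factor of flat, the chain that adds or deletes one coordinate has relaxation time of exact order $k^2$, where $k$ is the target dimension. This holds at every fixed temperature, including first-order and critical points, with constants that depend on the model. A doubling scheme learns suitable weights in $O(k^2)$ steps. In contrast, for one cubic model, every reversible single-site sampler weighted by energy and temperature has exponential relaxation time or exponential importance weights. The proof reduces the ladder to tempering on a finite-dimensional analytic landscape and then uses resolution of singularities.

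KEY WORDS: Curse of dimensionality; Flat histogram; Mean-field model; Resolution of singularities; Spectral gap; Witch's hat distribution.

## 1. INTRODUCTION

Let $(\mathcal X,\mu)$ be a probability space, and suppose that samples are wanted from

$$p_k(dx)=Z_k^{-1}e^{-U(x)}\mu^{\otimes k}(dx),\qquad x\in\mathcal X^k. \tag{1}$$

A sampler that changes one coordinate at a time may need time exponential in $k$. The SAMC algorithm of Liang, Liu, and Carroll (2007) cuts the sample space into subregions, usually by energy, and learns weights under which they are visited with prescribed frequencies. Those authors noted that this does not help for the witch's hat distribution, whose peak is too small to be found. They suggested joining versions of the model in dimensions $l\le k$ and partitioning by dimension and energy, with temperature as a possible substitute for dimension. They gave no analysis of this *dimension ladder*. Does it succeed only on specially built examples, or does it remove the barriers of a whole class of models?

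Three lines of earlier work bear on the question. The first varies the temperature. Swapping is rapid for the mean-field Ising model (Madras and Zheng 2003), but tempering is exponentially slow for the three-state mean-field Potts model (Bhatnagar and Randall 2016). The latter authors restored polynomial mixing by damping the entropy with explicit multinomial coefficients.

The second varies the dimension. Sinclair and Jerrum (1989) proved rapid mixing on the tree of partial configurations when the weights approximate the marginals of the target. Liu and Sabatti (1999) and Liang (2003) developed samplers on spaces of varying dimension. Obermeyer, Glidden, and Jonas (2014) observed, with an analysis of simple examples, that subsample size acts as an inverse temperature.

The third splits a mean-field model into easy components with a Gaussian auxiliary field. Koehler, Lee, and Risteski (2022) obtained in this way a polynomial-time sampler for approximately low-rank Ising models. It uses the spectral decomposition of the interaction, and its degree grows with the rank. Bauerschmidt, Bodineau, and Dagallier (2025) proved uniform functional inequalities for mean-field particle systems under a condition that excludes competing wells.

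We show that one local chain, which needs no order parameter, has relaxation exponent 2 for all continuous finite-body interactions on compact spaces. The heuristic is that barriers of both energy and entropy are proportional to $l$, so they vanish at the bottom of the ladder. There are two obstacles to a proof. The order parameter is in general infinite-dimensional, and a direct comparison of levels loses a power of $k$ that grows with the complexity of the interaction.

Section 2 describes the ladder and the results, and Section 3 treats two examples. Section 4 shows how to learn the weights, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2. THE DIMENSION LADDER

Fix $d\ge2$ and a bounded symmetric measurable function $W$ on $\mathcal X^d$, in which the temperature is absorbed. We assume the following condition, which holds whenever $\mathcal X$ is a compact metric space and $W$ is continuous.

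**(A)** For each $\delta>0$ there is a finite measurable partition $A_1,\dots,A_r$ of $\mathcal X$ such that $W$ oscillates by at most $\delta$ on each product of $d$ cells.

For $x\in\mathcal X^l$, put $\nu_x=l^{-1}\sum_i\delta_{x_i}$ and

$$U(x)=l\,\Phi(\nu_x),\qquad \Phi(\nu)=\int W\,d\nu^{\otimes d}. \tag{2}$$

This defines $p_l$ and $Z_l$ for every $l$. The class includes the mean-field Ising, Potts, Blume–Emery–Griffiths, multispin, and $O(n)$ models.

Let $E_l$ be the set of unordered $l$-tuples, so that functions on $E_l$ are symmetric functions on $\mathcal X^l$. Set $E_0=\{\varnothing\}$, $U(\varnothing)=0$, and $Z_0=1$. A working distribution $\Pi$ on $E_0\cup\dots\cup E_k$ has a density $w$ with respect to $\mu^{\otimes l}$ on level $l$. We call it *$M$-flat* if

$$M^{-1}\le (k+1)\,Z_l\,e^{U(x)}w(x)\le M,\qquad x\in E_l,\quad 0\le l\le k. \tag{3}$$

SAMC with subregions $E_l$ and uniform desired frequencies uses $w\propto e^{-U-\theta_l}$ and aims at $\theta_l=\log Z_l$, for which $M=1$. Condition (3) also covers the flat weights of a joint partition by dimension and energy, provided that the $p_l$-probabilities of the subregions are bounded below.

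*The ladder sampler.*

1. With probability 1/4, form $x'$ by adding a draw from $\mu$ to $x$. With probability 1/4, form $x'$ by deleting a uniformly chosen coordinate. Otherwise, or if the dimension would leave $\{0,\dots,k\}$, set $x'=x$.
2. Move to $x'$ with probability $\min\{1,w(x')/w(x)\}$.

Write $x^-$ for $x$ without its last coordinate. The transition kernel $P$ is $\Pi$-reversible with spectrum in $[0,1]$. By symmetry, its Dirichlet form is

$$\mathcal E(f)=\frac14\sum_{l=1}^k\int\min\{w(x),w(x^-)\}\,\{f(x)-f(x^-)\}^2\,\mu^{\otimes l}(dx). \tag{4}$$

Its relaxation time is $\tau=\sup_f \operatorname{Var}_\Pi(f)/\mathcal E(f)$.

The Appendix shows that under (A) there is a constant $C=C(W,\mu,M)$ such that, for every $k\ge1$ and every $M$-flat $\Pi$,

$$C^{-1}k^2\le\tau\le Ck^2. \tag{5}$$

No warm start is needed, because from the empty configuration

$$\chi^2\{P^t(\varnothing,\cdot)\,\|\,\Pi\}\le C\,\frac{k^2}{t}\,e^{-t/(Ck^2)}. \tag{6}$$

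Finally, for a stationary run $x^{(1)},\dots,x^{(t)}$, any level $l$, and any $\phi\in L^2(p_l)$,

$$\operatorname{Var}\left\{\frac1t\sum_{s=1}^t\frac{\phi(x^{(s)})\,1(x^{(s)}\in E_l)}{\Pi(E_l)}\right\}\le \frac{Ck^2}{t}\,p_l(\phi^2). \tag{7}$$

Thus the top level yields one effectively independent draw per $O(k^2)$ steps, although it receives only about $1/k$ of them.

*Remark.* The constant $C$ is not explicit, and we do not claim that it is uniform in the temperature. The proof also gives $\tau\le C'k^{2+r/2}$, where $r$ is the size of the partition in (A) for $\delta=1/\{4d(d-1)\}$. Here $C'$ depends only on $d$, $r$, $\|W\|_\infty$, and $M$.

## 3. TWO ILLUSTRATIVE EXAMPLES

*Example 1 (the witch's hat).* Let $\mu$ be uniform on $[0,1]$ and $0<\alpha<1$. The density at level $l$ is proportional to $1+\beta_l$ on the peak $[0,\alpha]^l$ and to 1 on the remaining brim. This model is not of the form (2), but it can be handled directly.

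Give equal mass to $\varnothing$ and to each of the $2k$ peaks and brims. Whatever the $\beta_l$, the function $(2k+1)w$ equals $\alpha^{-l}$ on the peak and $(1-\alpha^l)^{-1}$ on the brim. Hence $w$ is within constant factors of $w_1+w_2$, where $w_1$ and $w_2$ are the flat ladder densities of independent uniforms on $[0,1]$ and on $[0,\alpha]$.

For a product measure, telescoping and the Cauchy–Schwarz inequality give $\int\{f-f(\varnothing)\}^2w_i\le Ck^2\mathcal E_{w_i}(f)$. The form (4) is superadditive in $w$, so $\tau\le Ck^2$. The test function $f=l$ gives the matching lower bound. The constants depend only on $\alpha$.

This argument uses the fact that marginals of a product measure are again members of the ladder. For interacting models that is false.

*Example 2 (temperature cannot replace dimension).* Let $\mu$ be uniform on $\{0,1\}$, let $s$ be the proportion of ones, and take the three-body model

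$$\Phi=(2s-1)^2(3-4s).$$

Let $k$ be a multiple of 4 and $A=\{s>3/4\}$. Since $U\ge0$ off $A$ and $Z_k\ge(e/2)^k$, we have $p_k(A)\ge1/2$.

Let $\Pi$ be any joint distribution of $x\in\{0,1\}^k$ and an auxiliary variable, such as temperature. Assume that the conditional probability of $x$ depends on $x$ only through $U(x)$, and that $p_k$ is at most $\Lambda$ times the marginal of $x$. The sets $\{s=1/2\}$ and $\{s=3/4\}$ both have energy 0, so

$$\Pi(s=3/4)=\frac{\binom{k}{3k/4}}{\binom{k}{k/2}}\,\Pi(s=1/2)\le (k+1)e^{-k/8}\,\Pi(A^c).$$

A $\Pi$-reversible chain that changes at most one coordinate per step can enter $A$ only from $\{s=3/4\}$. Testing with $1_A$ and using $\Pi(A)\ge1/(2\Lambda)$ gives

$$\Lambda\tau\ge \frac{e^{k/8}}{2(k+1)}.$$

Hence no weighting by energy and temperature gives both moderate importance weights and fast single-site simulation. The dimension ladder for the same model satisfies (5).

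## 4. USE OF THE DIMENSION LADDER IN ESTIMATING NORMALIZING CONSTANTS

The Appendix also shows that for some number $F_*$, the sequence $u_l=\log Z_l+lF_*$ satisfies

$$|u_l-u_j|\le C,\qquad 1\le j\le l\le4j. \tag{8}$$

So it suffices to learn the weights at dyadic levels, which can be done with histogram updates in the manner of Berg and Neuhaus (1991). Fix $\varepsilon,\delta\in(0,1/2)$ and a constant $A$. Put $I=\lceil\log_2k\rceil$ and $k_i=\min(2^i,k)$. Let $\varepsilon_i=1$ for $i<I$ and $\varepsilon_I=\varepsilon$.

*The doubling algorithm.* For $i=0,\dots,I$:

1. If $i\le1$, set $\theta\equiv0$. Otherwise set $\theta_0=0$, interpolate linearly between the estimates of $\log Z_l$ at $k_0,\dots,k_{i-1}$, and extend the last segment to $k_i$.
2. Run the ladder on levels $0,\dots,k_i$ from $\varnothing$ for $2\lceil Ak_i^2/\varepsilon_i^2\rceil$ steps. Let $N_l$ count visits to $E_l$ in the second half, and record $\theta_{k_i}+\log(N_{k_i}/N_0)$, or 0 if either count vanishes.
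3. Estimate $\log Z_{k_i}$ by the median of $\lceil4\{I-i+1+\log(1/\delta)\}\rceil$ independent records.

**Proposition 1.** *Under (A), there are constants $A_0$ and $M$, depending only on $W$ and $\mu$, such that the following holds for $A\ge A_0$. With probability at least $1-\delta$, the last ladder is $M$-flat and the estimate of $\log Z_k$ has error at most $\varepsilon$. The algorithm takes $O\{Ak^2\varepsilon^{-2}\log(1/\delta)\}$ steps.*

*Proof.* Suppose that all earlier errors are at most 1. For $i\ge2$, step 1 reproduces linear functions and has coefficients bounded by 3. By (8), the ladder is therefore $M$-flat with $M$ independent of $i$. For $i\le1$ this is immediate.

By (6), the second half of a run is within total variation distance $CA^{-1/2}$ of a stationary run. By (7), each stationary count has relative variance at most $C\varepsilon_i^2/A$. Since $\Pi(E_l)/\Pi(E_0)=Z_le^{-\theta_l}$, a record has error at most $\varepsilon_i$ with probability at least 0.9 once $A$ is large. By Hoeffding's inequality, the median fails with probability at most $\delta2^{-(I-i+1)}$. Summing the failure probabilities and run lengths completes the proof. ∎

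## 5. DISCUSSION

For the models (2), the ladder has the same relaxation exponent as it has for independent coordinates. The number, depth, and degeneracy of the wells affect only the constant.

Our bounds count steps, each of which requires one energy difference. They concern fixed $M$-flat weights and the doubling algorithm, and we have not bounded the transient of the SAMC recursion itself. Outside Example 1, we do not treat energy subregions of vanishing probability. The proof also relies on the mean-field form (2), so it does not cover lattice models or spin glasses.

## APPENDIX: THEORETICAL RESULTS ON THE DIMENSION LADDER

Section A.1 states the theorems, Section A.2 recalls resolution of singularities, and Sections A.3 and A.4 give the proofs. The letters $c$ and $C$ denote positive constants independent of $l$, $k$, and $f$. The symbol $\asymp$ means equality up to such factors.

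### A.1 A Ladder Inequality

Put $D_l=\int\{f(x)-f(x^-)\}^2p_l(dx)$.

**Theorem A.1.** *Under (A), there is $C=C(W,\mu)$ such that for every $l\ge1$ and every bounded measurable $f$ on $E_0\cup\dots\cup E_l$,*

$$\int\{f-f(\varnothing)\}^2\,dp_l\le C\,l\sum_{j=1}^lD_j. \tag{A.1}$$

*Moreover, (8) holds.*

**Theorem A.2.** *Under (A) and (3), the bounds (5)–(7) hold with $C=C(W,\mu,M)$.*

### A.2 Existing Results on Resolution of Singularities

We use the theorem of Hironaka (1964) in the following form (Atiyah 1970; Watanabe 2009, thm. 2.3).

**Theorem A.3.** *Let $G$ be real analytic and nonconstant near a zero $z_0\in\mathbb R^r$. There are a neighborhood of $z_0$ and a proper analytic map $\varphi$ into it from an $r$-dimensional analytic manifold, such that $\varphi$ is an analytic isomorphism over $\{G\ne0\}$. Each zero of $G\circ\varphi$ is the origin of local coordinates in which $G\circ\varphi$ is a monomial up to sign, and $\det\varphi'$ is a monomial times a nonvanishing analytic function.*

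Suppose that $G$ is analytic on $\mathbb R^r$, has minimum 0, and tends to infinity. Its zero set is then compact and null. By properness, finitely many coordinate cubes cover the preimages of suitable compact pieces of this set, and we split each cube into orthants and rescale.

This gives $\eta>0$ and finitely many injective, smooth, Lipschitz *charts* $\varphi:(0,1)^r\to\mathbb R^r$ whose images cover $\{G<\eta\}$ up to a null set. In each chart,

$$G(\varphi(y))=\kappa\prod_i y_i^{a_i},\qquad |\det\varphi'(y)|\asymp\prod_i y_i^{b_i-1}, \tag{A.2}$$

where $\kappa>0$, $b_i\ge1$, and the integers $a_i\ge0$ are not all zero.

### A.3 Proof of Theorem A.1

*Convexification.* For $\Psi(\nu)=\int V\,d\nu^{\otimes d}$ with $V$ bounded and symmetric, write

$$\Psi'_\nu(y)=d\int V(y,\cdot)\,d\nu^{\otimes(d-1)},\qquad \Psi''_\nu(y,y')=d(d-1)\int V(y,y',\cdot)\,d\nu^{\otimes(d-2)}.$$

Multilinear expansion gives, uniformly in $x\in\mathcal X^l$ and $y\in\mathcal X$,

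$$(l+1)\Psi(\nu_{(x,y)})-l\Psi(\nu_x)=\Psi'_{\nu_x}(y)-(d-1)\Psi(\nu_x)+O(1/l). \tag{A.3}$$

Choose the partition in (A) for $\delta=1/\{4d(d-1)\}$. Define

$$h(\nu)=(\nu(A_1),\dots,\nu(A_r)),\qquad K=1+d(d-1)r\|W\|_\infty,\qquad \Psi=\Phi+\tfrac K2|h|^2.$$

On measures of mass 1, $\Psi$ has the form above. Let $\|\sigma\|=|\sigma|(\mathcal X)$. Approximating $W$ by a step function gives $\iint\Phi''_\nu\,d\sigma\,d\sigma\ge-K|h(\sigma)|^2-\|\sigma\|^2/4$. Hence, for every probability $\nu$ and every signed measure $\sigma$ of mass 0,

$$\iint\Psi''_\nu\,d\sigma\,d\sigma\ge-\|\sigma\|^2/4. \tag{A.4}$$

For any probability $m$ on $\mathcal X$, let $q_l\propto e^{-l\Psi(\nu_x)}m^{\otimes l}$, with normalizing constant $\zeta_l$. Let $D_l^m$ be $D_l$ with $q_l$ in place of $p_l$, and put

$$F(m)=\inf_\nu\{\Psi(\nu)+\mathrm{KL}(\nu\|m)\}.$$

**Lemma A.1.** *There are $l_0>d$ and $C$, depending only on $d$ and $\|V\|_\infty$, such that for every $m$ and every $f$:*

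(a) $\operatorname{Var}_{q_l}(f)\le2lD_l^m$ *for* $l\ge l_0$;

(b) $\{q_l(f)-q_{l-1}(f)\}^2\le C(D_l^m+D_{l-1}^m)$ *for* $l>l_0$;

(c) $|\log\zeta_l+lF(m)|\le C$ *for* $l\ge l_0$.

*Proof.* (a) We pass from a two-particle gap to the full gap, as in the local-to-global arguments of Caputo (2008) and Oppenheim (2018).

Fix all but two coordinates, and let $\nu$ be the empirical measure of the fixed ones. In the remaining coordinates $(y,y')$, the energy has the form $a(y)+a(y')+\Psi''_\nu(y,y')/l+O(l^{-2})$. With $m'\propto e^{-a}m$, the pair therefore has density

$$c_l\{1-\Psi''_\nu(y,y')/l+O(l^{-2})\},\qquad c_l=1+O(1/l),$$

with respect to $m'\otimes m'$. Let $\bar m$ be its marginal, and let $Tg(y)=E\{g(y')\mid y\}$ act on $L^2(\bar m)$.

If $m'(g)=0$, then (A.4) with $\sigma=gm'$ gives $\langle g,Tg\rangle\le\|g\|^2/(2l)$ for large $l$. The same bound holds when $\bar m(g)=0$, because subtracting $m'(g)$ from $g$ then adds the same nonnegative number to $\langle g,Tg\rangle$ and $\|g\|^2$.

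Let $Q_if=f-E(f\mid x_j,\,j\ne i)$. Define $\iota g=\{g(y)+g(y')\}/\sqrt2$, which maps $L^2(\bar m)$ into symmetric functions of the pair. On such functions $Q_1+Q_2=2-\iota\iota^*$, whereas $\iota^*\iota=1+T$. Thus $Q_1+Q_2\ge1-1/(2l)$ on centered symmetric functions, and so

$$(Q_1+Q_2)^2\ge\{1-1/(2l)\}(Q_1+Q_2).$$

Expanding and averaging over the fixed coordinates gives, for symmetric $f$ and $i\neq j$,

$$2\langle Q_if,Q_jf\rangle\ge-(\|Q_if\|^2+\|Q_jf\|^2)/(2l).$$

Summing over pairs shows that $H=\sum_iQ_i$ satisfies $H^2\ge H/2$ on symmetric functions. Its kernel consists of the constants, because $q_l$ is equivalent to a product measure. Hence

$$\operatorname{Var}_{q_l}(f)\le2\sum_i\|Q_if\|^2. \tag{A.5}$$

Part (a) follows because $\|Q_if\|^2\le D_l^m$. Inequality (A.5) also shows that a symmetric function that changes by $O(1/l)$ with each coordinate has variance $O(1/l)$.

(b) Let $R$ be the density of the $(l-1)$-coordinate marginal of $q_l$ with respect to $q_{l-1}$. By (A.3), $R$ changes by $O(1/l)$ with each coordinate, so its variance is $O(1/l)$. Now

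$$q_l(f)-q_{l-1}(f)=\int\{f(x)-f(x^-)\}\,q_l(dx)+\operatorname{Cov}_{q_{l-1}}(R,f).$$

The Cauchy–Schwarz inequality and (a) give (b).

(c) By the Gibbs variational principle, $-\log\zeta_l$ is the minimum of $lE_q\Psi(\nu_x)+\mathrm{KL}(q\|m^{\otimes l})$, attained at $q=q_l$. For exchangeable $q$,

$$E_q\Psi(\nu_x)=E_qV(x_1,\dots,x_d)+O(1/l).$$

Product measures therefore give $-\log\zeta_l\le lF(m)+C$.

For the converse, put $\omega_\nu(y)=e^{-\Psi'_\nu(y)}/m(e^{-\Psi'_\nu})$. This function is bounded, and Lipschitz in $\nu$. Condition on the last $l-d$ coordinates and use (A.3). The $d$-coordinate marginal of $q_l$ then has density

$$E_{q_l}\prod_{i\le d}\omega_{\nu_x}(y_i)+O(1/l)=\prod_{i\le d}E_{q_l}\omega_{\nu_x}(y_i)+O(1/l)$$

with respect to $m^{\otimes d}$. The equality holds because each factor is bounded and has variance $O(1/l)$.

If $\bar\nu$ is the one-coordinate marginal, it follows that $E_{q_l}\Psi(\nu_x)=\Psi(\bar\nu)+O(1/l)$. Since $\mathrm{KL}(q_l\|m^{\otimes l})\ge l\,\mathrm{KL}(\bar\nu\|m)$, we obtain $-\log\zeta_l\ge lF(m)-C$. ∎

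*The finite-dimensional landscape.* We now introduce the Gaussian (Hubbard–Stratonovich) field, as in the work cited in Section 1. For $z\in\mathbb R^r$, let $\mu_z\propto e^{Kz\cdot h(\delta_y)}\mu(dy)$ and

$$G_0(z)=\tfrac K2|z|^2-\log\int e^{Kz\cdot h(\delta_y)}\mu(dy)+F(\mu_z).$$

Then $|G_0(z)-K|z|^2/2|\le K|z|+C$.

**Lemma A.2.** *The function $G_0$ is real analytic.*

*Proof.* Let $\mathcal B$ be the Banach space of bounded measurable functions. For $u\in\mathcal B$, let $\nu(u,z)\propto e^{-u}\mu_z$, and consider the equation

$$u-\Psi'_{\nu(u,z)}=0. \tag{A.6}$$

By (A), the functions $\Psi'_\nu$ form a totally bounded subset of $\mathcal B$. Schauder's theorem, applied on its closed convex hull, gives a solution for each $z$.

Every solution $\nu=\nu(u,z)$ attains $F(\mu_z)$. Indeed, at another probability $\nu'$ the objective is larger by

$$\mathrm{KL}(\nu'\|\nu)+\Psi(\nu')-\Psi(\nu)-\int\Psi'_\nu\,d(\nu'-\nu)\ge\left(\tfrac12-\tfrac18\right)\|\nu'-\nu\|^2,$$

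by Pinsker's inequality and (A.4).

The left side of (A.6) is analytic in $(u,z)$. Its derivative in $u$ sends $g$ to $g+Bg_0$, where $g_0=g-\nu(g)$ and $Bg_0=\int\Psi''_\nu(\cdot,y)g_0(y)\,\nu(dy)$. Centering the equation $g+Bg_0=b$ gives an equation for $g_0$ in the mean-zero subspace of $L^2(\nu)$. Its operator is self-adjoint and at least $3/4$, by (A.4). So $g_0$ is uniquely determined, and $g=b-Bg_0$ is the unique solution in $\mathcal B$.

The analytic implicit function theorem now gives a local analytic branch $u(z)$. Along it, $F(\mu_z)=\Psi(\nu)-\nu(u)-\log\mu_z(e^{-u})$ is analytic. ∎

Put $F_*=\min G_0$ and $G=G_0-F_*$. For real $t\ge1$, let

$$I_t=\int e^{-tG(z)}dz,\qquad \gamma_t=e^{-tG}/I_t.$$

Draw $x$ from $p_l$, and then draw $z$ from the normal distribution with mean $h(\nu_x)$ and covariance $(Kl)^{-1}$ times the identity. Given $z$, the law $p_{l,z}$ of $x$ is exactly $q_l$ with $m=\mu_z$. By Lemma A.1(c), for $l\ge l_0$ the density $\rho_l$ of $z$ and the constant $Z_l$ satisfy

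$$\rho_l\asymp\gamma_l,\qquad Z_l\asymp l^{r/2}e^{-lF_*}I_l, \tag{A.7}$$

uniformly in $z$.

*Paths down the ladder.* As $t$ decreases, the wells of $\gamma_t$ widen. The next lemma spreads mass out fast enough to keep pace with them.

**Lemma A.3.** *There is $\lambda>0$ such that*

$$I_{Lt}\le I_t\le CL^\lambda I_{Lt},\qquad t,L\ge1. \tag{A.8}$$

*For each $l\ge1$ there is a finite measure $\Gamma_l$ on $C^1$ paths $z:[1,l]\to\mathbb R^r$ with these properties:*

(i) $|z'(t)|\le C/t$;

(ii) *the image of $\Gamma_l$ under $z(l)$ is at least $\gamma_l$;*

(iii) *its image under $z(t)$ is at most* $C\{1+\log(l/t)\}^r\gamma_t$.

*Proof.* Take the charts (A.2). Call an index $i$ *active* if $a_i>0$, and let $\lambda$ be the least value of $b_i/a_i$ over all charts and active indices. In a chart, put

$$v=\prod_iy_i^{a_i},\qquad \xi(dy)=\prod_iy_i^{b_i-1}dy,\qquad J(t)=\int e^{-t\kappa v}d\xi.$$

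Summing over charts, $c\sum J(t)\le I_t\le C\sum J(t)+Ce^{-\eta t}$.

If a chart attains $\lambda$ at index $i$, then scaling $y_i$ by $L^{-1/a_i}$ gives $J(Lt)\ge L^{-\lambda}J(t)$. In particular, $J(t)\ge ct^{-\lambda}$. In every other chart, $\int v^{-\lambda}d\xi<\infty$, and so $J(t)\le Ct^{-\lambda}$. Thus $I_t$ is comparable to the sum over the charts that attain $\lambda$. This proves (A.8).

Now write $L=l/t$. On $\{G\ge\eta\}$, use constant paths weighted by $\gamma_l$. There $\gamma_l/\gamma_t\le CL^\lambda e^{-(L-1)\eta}\le C$, as required.

In a chart with $n$ active indices, set $S=-\log v$ and write $a_i\log(1/y_i)=S\omega_i$ for active $i$, with $\omega$ in the simplex. Apart from a constant and the inactive coordinates, $\xi$ becomes

$$S^{n-1}e^{-S\lambda(\omega)}\,dS\,d\omega,\qquad \lambda(\omega)=\sum_{i\ \mathrm{active}}\omega_ib_i/a_i\ge\lambda.$$

Let $T_L$ fix $\omega$ and the inactive coordinates, and replace $S$ by $S'$, where

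$$e^{S'}-1=(e^S-1)/L.$$

This is a diffeomorphism of the open cube. Use the paths $z(t)=\varphi(T_{l/t}y)$, with $y$ weighted by $\gamma_l(\varphi(y))|\det\varphi'(y)|\,dy$. Let $\Gamma_l$ be the sum of all these path measures, including the constant paths.

Property (ii) holds because the charts cover $\{G<\eta\}$ up to a null set. Property (i) holds because $|dS'/dt|\le1/t$, each coordinate $e^{-S'\omega_i/a_i}$ is 1-Lipschitz in $S'$, and $\varphi$ is Lipschitz.

For (iii), put $\Delta=1+(L-1)v\in[1,L]$ and $v'=e^{-S'}$. Direct calculation gives

$$v'=Lv/\Delta,\qquad dS'/dS=1/\Delta,\qquad S'\ge1-v'=(1-v)/\Delta.$$

Concavity of the logarithm gives $S-S'=\log(L/\Delta)\le(1-v)\log L$. Hence $S/S'\le\Delta(1+\log L)$. The Jacobian of $T_L$ with respect to $\xi$ is therefore

$$\left(\frac{S'}S\right)^{n-1}\left(\frac L\Delta\right)^{\lambda(\omega)}\frac1\Delta\ \ge\ \frac{L^\lambda}{(1+\log L)^{r}\,\Delta^{\lambda+n}}.$$

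Moreover,

$$lv-tv'=tLv(1-1/\Delta)\ge(\Delta-1)^2/\Delta\ge\Delta-2.$$

Since $\Delta^{\lambda+n}e^{-\kappa\Delta}$ is bounded, $T_L$ carries $e^{-l\kappa v}\xi$ to a measure that is at most

$$CL^{-\lambda}(1+\log L)^r\,e^{-t\kappa v}\xi.$$

Divide by $I_l$, use (A.8), and apply $\varphi$. By (A.2), this gives (iii). ∎

*Completion of the proof.* Equations (A.7) and (A.8) give (8). They also show that $\gamma_{t'}\le C\gamma_t$ for $t\le t'\le2t$.

Assume that $f(\varnothing)=0$. For $l\le l_0$, each $p_l$ is comparable to $\mu^{\otimes l}$, so telescoping proves (A.1).

For $j\ge l_0$, put $g_j(z)=p_{j,z}(f)$ and $D_{j,z}=D_j^{\mu_z}$. Then $\int\rho_jD_{j,z}\,dz=D_j$. Differentiation gives $\nabla g_j=K\operatorname{Cov}_{p_{j,z}}\{f,jh(\nu_x)\}$. Each component of $jh(\nu_x)$ has variance at most $2j$, by (A.5). Lemma A.1(a) therefore yields

$$|\nabla g_j|^2\le Cj^2D_{j,z}.$$

With the convention $g_{l_0-1}=0$, define

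$$e_j=\int\gamma_j\{(g_j-g_{j-1})^2+j^{-2}|\nabla g_j|^2\}\,dz.$$

For $j>l_0$, Lemma A.1(b) gives $e_j\le C(D_j+D_{j-1})$. Jensen's inequality and the case $l=l_0$ give $e_{l_0}\le C\sum_{j\le l_0}D_j$.

Along each path of Lemma A.3,

$$g_l(z(l))=\sum_{j=l_0}^l(g_j-g_{j-1})(z(j))+\sum_{j=l_0}^{l-1}\int_j^{j+1}\nabla g_j(z(t))\cdot z'(t)\,dt.$$

Take norms in $L^2(\Gamma_l)$. Properties (i)–(iii), followed by the Cauchy–Schwarz inequality, give

$$\int\gamma_lg_l^2\,dz\le C\left[\sum_{j=l_0}^l\{1+\log(l/j)\}^{r/2}e_j^{1/2}\right]^2\le Cl\sum_{j=1}^lD_j.$$

Here we used $\sum_{j\le l}\{1+\log(l/j)\}^r\le Cl$. Finally,

$$p_l(f^2)=\int\rho_l\{\operatorname{Var}_{p_{l,z}}(f)+g_l^2\}\,dz\le2lD_l+Cl\sum_{j=1}^lD_j.\qquad∎$$

*The uniform bound.* To obtain the remark in Section 2, use constant paths everywhere. The function $G-K|z|^2/2$ is an infimum of affine functions and hence concave. Thus $G\le K|z-z_0|^2/2$ for a minimizer $z_0$, and $I_l\ge cl^{-r/2}$. It follows that $\gamma_l\le Cl^{r/2}\gamma_t$ for $1\le t\le l$. Log-convexity gives $I_{j-1}/I_j\le I_1/I_2\le C$, which replaces (A.8) in the bound on $e_j$. The same argument then proves (A.1) with $l^{1+r/2}$ in place of $l$, with a constant depending only on $d$, $r$, and $\|W\|_\infty$.

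### A.4 Proof of Theorem A.2

By (A.3) applied to $\Phi$, the differences $U(x)-U(x^-)$ are bounded, and hence so are $\log Z_l-\log Z_{l-1}$. Therefore (3) and (4) give $\mathcal E(f)\asymp k^{-1}\sum_{l\le k}D_l$. By Theorem A.1, extended to $L^2$ by truncation,

$$p_l[\{f-f(\varnothing)\}^2]\le Ck^2\mathcal E(f),\qquad 0\le l\le k.$$

Averaging over $l$ gives the same bound under $\Pi$, so $\tau\le Ck^2$. The function $f=l$ has variance at least $ck^2$ and $\mathcal E(f)\le1/4$. This proves (5).

If $\Pi(f)=0$, then $f(\varnothing)^2\le\Pi[\{f-f(\varnothing)\}^2]$. Consequently,

$$p_l(f^2)\le Ck^2\mathcal E(f),\qquad 0\le l\le k. \tag{A.9}$$

Apply (A.9) with $l=0$ to $P^tf$. The spectral theorem gives

$$\{P^tf(\varnothing)\}^2\le Ck^2\sup_{1/\tau\le s\le1}s(1-s)^{2t}\,\Pi(f^2)\le C\frac{k^2}t\,e^{-t/\tau}\,\Pi(f^2).$$

Taking the supremum over centered $f$ proves (6).

For (7), let $\bar\phi$ be the centered version of $\phi1_{E_l}/\Pi(E_l)$. By (3) and (A.9), $\langle\bar\phi,f\rangle_\Pi^2\le Ck^2p_l(\phi^2)\mathcal E(f)$ for every centered $f$. Choosing $f=(1-P)^{-1}\bar\phi$ gives

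$$\langle\bar\phi,(1-P)^{-1}\bar\phi\rangle_\Pi\le Ck^2p_l(\phi^2).$$

Since $P$ has nonnegative spectrum, the variance in (7) is at most $2/t$ times the left side. ∎

## REFERENCES

Atiyah, M. F. (1970), "Resolution of Singularities and Division of Distributions," *Communications on Pure and Applied Mathematics*, 23, 145–150.

Bauerschmidt, R., Bodineau, T., and Dagallier, B. (2025), "A Criterion on the Free Energy for Log-Sobolev Inequalities in Mean-Field Particle Systems," preprint.

Berg, B. A., and Neuhaus, T. (1991), "Multicanonical Algorithms for First Order Phase Transitions," *Physics Letters B*, 267, 249–253.

Bhatnagar, N., and Randall, D. (2016), "Simulated Tempering and Swapping on Mean-Field Models," *Journal of Statistical Physics*, 164, 495–530.

Caputo, P. (2008), "On the Spectral Gap of the Kac Walk and Other Binary Collision Models," *ALEA*, 4, 205–222.

Hironaka, H. (1964), "Resolution of Singularities of an Algebraic Variety Over a Field of Characteristic Zero, I and II," *Annals of Mathematics*, 79, 109–326.

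Koehler, F., Lee, H., and Risteski, A. (2022), "Sampling Approximately Low-Rank Ising Models: MCMC Meets Variational Methods," in *Proceedings of the 35th Conference on Learning Theory*.

Liang, F. (2003), "Use of Sequential Structure in Simulation From High-Dimensional Systems," *Physical Review E*, 67, 056101.

Liang, F., Liu, C., and Carroll, R. J. (2007), "Stochastic Approximation in Monte Carlo Computation," *Journal of the American Statistical Association*, 102, 305–320.

Liu, J. S., and Sabatti, C. (1999), "Simulated Sintering: Markov Chain Monte Carlo With Spaces of Varying Dimensions," in *Bayesian Statistics 6*, Oxford University Press.

Madras, N., and Zheng, Z. (2003), "On the Swapping Algorithm," *Random Structures and Algorithms*, 22, 66–97.

Obermeyer, F., Glidden, J., and Jonas, E. (2014), "Scaling Nonparametric Bayesian Inference via Subsample-Annealing," in *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*.

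Oppenheim, I. (2018), "Local Spectral Expansion Approach to High Dimensional Expanders Part I: Descent of Spectral Gaps," *Discrete and Computational Geometry*, 59, 293–330.

Sinclair, A., and Jerrum, M. (1989), "Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains," *Information and Computation*, 82, 93–133.

Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.
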